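# Exact Control Synthesis for Semialgebraic Systems under a Fixed Disturbance: Decidable on the Line, Undecidable in the Plane

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust abstractions decide temporal logic synthesis for nonlinear systems up to a gap: given disturbance bounds $\delta_1<\delta_2$, one either obtains a controller for $\delta_1$ or learns that none exists for $\delta_2$. We determine in which dimensions this gap can be closed for discrete-time semialgebraic systems with a compact domain and a positive additive disturbance. For scalar systems with exact state measurements, it can be closed for every LTL specification. The winning set and a semialgebraic controller are computable, and the robustness margin is an algebraic number. In the plane it cannot be closed, even if a gap in the labelling is kept. Safety is undecidable for one Lipschitz system without inputs, and realizability of one LTL formula for one piecewise affine system is both $\Sigma^1_1$-hard and $\Pi^1_1$-hard. We also find a threshold for measurement errors. For continuous scalar systems with an interval of initial states, safety synthesis is decidable when the error bound is smaller than the disturbance bound, and undecidable when it is larger.

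**Keywords:** Nonlinear systems; control synthesis; robustness; linear temporal logic; decidability; lower bounds

## 1. Introduction

Finite abstractions turn control problems with temporal logic specifications into finite games, usually at the price of conservatism. Liu [14] showed that this price can be made arbitrarily small for locally Lipschitz systems on compact sets. Take disturbance bounds $\delta_1<\delta_2$ and label strengthenings $\varepsilon_1<\varepsilon_2$. Then there is a procedure that either returns a controller for $(\delta_1,\varepsilon_1)$ or certifies that none exists for $(\delta_2,\varepsilon_2)$ [14, Theorem 2 and Corollary 2]. Versions for sampled-data and stochastic systems followed [15, 17]. Related work computes robustness margins of symbolic controllers [1].

It is natural to ask whether one can take $\delta_1=\delta_2>0$. The classical undecidability proofs [12, 13] do not answer this, because they store information in the exact value of the state, which a disturbance destroys at every step. Later results concern other questions. The work in [2, 6] proves undecidability in the limit of vanishing perturbations, and [11] does so for a robust semantics of timed and hybrid automata. The complexity results in [4] concern systems that are assumed to be robust. On the positive side, reachability is decidable for undisturbed scalar piecewise affine maps that are injective [9]. To our knowledge, the dimension at which exact synthesis under a prescribed positive disturbance becomes undecidable has not been determined.

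In this paper, we determine it for semialgebraic systems on compact domains.

- **On the line, both gaps of [14] can be closed** (Theorem 1). This holds for all LTL specifications and needs no continuity. The disturbance is what makes the problem decidable, since the same class is undecidable for $\delta=0$.
- **In the plane, the disturbance gap cannot be closed**, even if the label gap is kept (Theorem 2). The problem that is decidable for every $\delta_1<\delta_2$ is not even arithmetical for $\delta_1=\delta_2$.
- **With measurement errors bounded by $\nu$, scalar safety synthesis has a threshold at $\nu=\delta$** (Theorem 3). For continuous systems with an interval of initial states, it is decidable below the threshold and undecidable above it.

The proofs use several known ideas. Monniaux [19] defines least fixed points over finitely parametrized families of sets by quantifier elimination. The observation here is that a scalar disturbance makes such a family *exact* for parity games. Our strategies follow the signature method of [8], with real numbers in place of ordinals so that they can be computed. The lower bounds adapt a scalar simulation of counter machines [13], the device of letting one player challenge the other's zero tests (see, e.g., [7]), and Smale's embedding of arbitrary dynamics in an order-structured system with one more dimension [21].

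Section 2 states the problem. Section 3 proves the three theorems, Section 4 gives an example, and Section 5 concludes.

**Notation:** We write $|\cdot|$ for the infinity norm, $\mathbb B$ for its closed unit ball, $s^+=\max\{s,0\}$, and $\operatorname{med}$ for the median of three numbers. The class $\Pi^0_1$ consists of the complements of recursively enumerable sets. The classes $\Sigma^1_1$ and $\Pi^1_1$ form the first level of the analytical hierarchy, and a set that is hard for either is not arithmetical.

## 2. Perturbed systems and exact realizability

### 2.1 Perturbed control systems

We consider systems
$$
x(t+1)=f(x(t),u(t))+w(t),\qquad u(t)\in U,\quad w(t)\in\delta\mathbb B. \tag{1}
$$
Here $U\subset\mathbb R^m$ is non-empty and compact, and $f:\mathbb R^n\times U\to\mathbb R^n$. A labelling function $L:\mathbb R^n\to2^\Pi$ is given, and the proposition $\mathbf{in}$ holds exactly on a compact domain $X$. The *$\varepsilon$-strengthening* of $L$ is $L_\varepsilon(x)=\bigcap_{y\in x+\varepsilon\mathbb B}L(y)$.

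The system is *semialgebraic* if $U$, the graph of $f$, and the set on which each proposition holds are given by Boolean combinations of polynomial inequalities with rational coefficients. It is *semilinear* if these polynomials have degree at most one.

As in [14], specifications are LTL formulas in positive normal form. Each one contains the conjunct $\Box\,\mathbf{in}$, which we usually omit.

### 2.2 Exact realizability

A *control strategy* maps each state history to an input. The pair $(\varphi,L)$ is *realizable* from a non-empty set $X_0$ if, under some strategy, the trace of every solution of (1) starting in $X_0$ satisfies $\varphi$. The *winning set* consists of the points from which $(\varphi,L)$ is realizable. The *robustness margin* $\delta^*$ is the supremum of the bounds $\delta$ for which $(\varphi,L)$ is realizable from $X_0$, or $0$ if there are none. It is finite because $X$ is bounded.

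A *semialgebraic controller* is a strategy with a memory of finitely many real numbers whose output and update maps are semialgebraic.

**Definition 1.** Fix a system, a bound $\delta$, and a formula $\varphi$. Realizability is *$\mathcal K$-hard across a label gap* if there are a $\mathcal K$-complete set $A\subset\mathbb N$ and a computable sequence of initial sets $X_0^k$, each a rational point or interval, such that:

- if $k\in A$, then $(\varphi,L_1)$ is realizable from $X_0^k$;
- if $k\notin A$, then $(\varphi,L)$ is not realizable from $X_0^k$.

In this situation, a procedure as in [14, Corollary 2] with $\delta_1=\delta_2=\delta$, $\varepsilon_1=0$, and $\varepsilon_2=1$ would decide $A$.

### 2.3 Background results

We use the following standard facts.

**(F1)** Quantifier elimination over the real field is effective. It takes polynomial time when the number of variables is fixed and polynomials are written densely. It preserves semilinearity. A semialgebraic family of non-empty sets has a computable semialgebraic choice function. See [3].

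**(F2)** Every LTL formula can be effectively translated into a deterministic parity automaton; see [20]. A run is accepting if the least priority seen infinitely often is even.

**(F3)** There is a deterministic two-counter machine whose halting problem, as a function of the initial counter values, is complete among the recursively enumerable sets [18]. There is also a nondeterministic two-counter machine, with a distinguished instruction, for which the existence of a run visiting that instruction infinitely often is $\Sigma^1_1$-complete in the initial counter values. This is [10] applied to a universal machine.

Our counter machines have increments, decrements, zero tests, binary choices, and halting instructions. A decrement is executed only on a positive counter.

## 3. Decidability of exact control synthesis

### 3.1 Closing the gap for scalar systems

**Theorem 1.** *Consider a semialgebraic system (1) with $n=1$, a semialgebraic set $X_0$, an LTL formula $\varphi$, and a rational $\delta>0$.*

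1. *The winning set is a computable finite union of intervals with algebraic endpoints. Hence realizability from $X_0$ is decidable. The decision takes polynomial time if $\varphi$, $m$, and an upper bound on $\max_{x\in X}|x|/\delta$ are fixed.*
2. *One can compute a semialgebraic controller that realizes $(\varphi,L)$ from every point of the winning set.*
3. *The robustness margin $\delta^*$ is algebraic. It is rational if the system and $X_0$ are semilinear.*

To prove Theorem 1, we need a replacement for the ordinal ranks of a least fixed point.

Fix $T>0$. A *cut* is a set $[0,s)$ or $[0,s]$ with $0\le s\le T$. The cuts are the initial segments of $[0,T]$, so they form a complete chain under inclusion. Let $\psi$ be a monotone map on cuts, with least fixed point $M$. For $r\in M$, put
$$
\mathcal A(r)=\{D:\ r\in\psi(D)\},\qquad g(r)=\inf\{s:\ [0,s]\in\mathcal A(r)\}.
$$
Let $\tau(r)$ be the least element of $\mathcal A(r)$ if there is one. Otherwise let $\tau(r)=[0,(g(r)+r)/2]$.

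**Lemma 1.** *For every $r\in M$, we have $r\in\psi(\tau(r))$ and $\tau(r)\subset[0,r)$. There is no infinite sequence in $M$ with $r_{i+1}\in\tau(r_i)$ for all $i$.*

*Proof.* By the Knaster–Tarski theorem, $\psi(D)\subset D$ implies $M\subset D$. Since cuts are totally ordered,
$$
M\not\subset D\quad\Longrightarrow\quad D\subsetneq\psi(D). \tag{2}
$$
Taking $D=[0,r)$ gives $[0,r)\in\mathcal A(r)$. This proves the first two claims when $\mathcal A(r)$ has a least element.

Suppose that it has none. If $[0,s]\in\mathcal A(r)$, then descending twice in $\mathcal A(r)$ gives a member strictly contained in $[0,s)$. Hence
$$
[0,s]\in\mathcal A(r)\quad\Longrightarrow\quad g(r)<s. \tag{3}
$$
In particular, $g(r)<(g(r)+r)/2<r$, and the first two claims follow again.

An infinite sequence as in the statement would decrease strictly to a limit $a$. By (2), the cut $\psi([0,a])$ strictly contains $[0,a]$, so it contains $r_i$ for all $i$ from some $i_0$ on. For these $i$, the family $\mathcal A(r_i)$ has no least element, since otherwise $r_{i+1}\le a$. By (3), $g(r_{i_0})<a$. The function $g$ is nondecreasing, because the values of $\psi$ are cuts. Thus $r_{i+1}\le(g(r_{i_0})+r_i)/2$ for $i\ge i_0$. Passing to the limit gives $a\le(g(r_{i_0})+a)/2<a$, a contradiction. ∎

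We apply the lemma to a slightly more general model, which is needed again in Section 3.3.

**Definition 2.** An *interval game* consists of a finite set $Q$ with priorities, a semialgebraic map $\lambda:Q\times\mathbb R\to Q$, and semialgebraic functions $f^-,f^+:\mathbb R\times U\to[-R,R]$ with $f^+-f^-\ge\eta$. Here $R$ and $\eta$ are given positive rationals. At position $(q,x)$, the controller chooses $u\in U$, and the adversary then chooses $x'\in[f^-(x,u),f^+(x,u)]$. The next position is $(\lambda(q,x),x')$. The controller wins if the least priority seen infinitely often is even.

**Proposition 1.** *The winning positions of an interval game form a computable semialgebraic set. One can compute a semialgebraic controller that wins from all of them.*

*Proof.* **Step 1: reduction to finitely many cuts.** Put $T=2R$ and $j(x,u)=\lceil f^-(x,u)/\eta\rceil$. The grid point $j(x,u)\eta$ lies in the successor interval. It divides that interval into two arms, of lengths
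$$
\ell_-(x,u)=j(x,u)\eta-f^-(x,u),\qquad \ell_+(x,u)=f^+(x,u)-j(x,u)\eta .
$$
Both lengths lie in $[0,T]$.

An *index* is a triple $(q,j,\sigma)$ with $q\in Q$, $j\in\mathbb Z$, $|j\eta|\le R$, and $\sigma\in\{+,-\}$. Number the indices $1,\dots,K$ in nondecreasing order of the priority of $q$. Call an index even or odd according to that priority.

For a vector $C=(C_1,\dots,C_K)$ of cuts, let $\operatorname{Pre}(C)$ be the set of positions $(q,x)$ for which some $u\in U$ satisfies
$$
\ell_\sigma(x,u)\in C_{(\lambda(q,x),\,j(x,u),\,\sigma)}\quad\text{for both signs }\sigma. \tag{4}
$$
For an index $k=(q,j,\sigma)$, define the cut
$$
\Phi_k(C)=\{r\in[0,T]:\ (q,\,j\eta+\sigma s)\in\operatorname{Pre}(C)\text{ for all }s\in[0,r]\}.
$$
It is monotone in $C$.

**Step 2: nested fixed points.** Write $C_{<k}=(C_1,\dots,C_{k-1})$ and put $E_{K+1}(C)=C$. For $k=K,\dots,1$, define in turn
$$
\psi_k(D;C_{<k})=\Phi_k\big(E_{k+1}(C_{<k},D)\big),
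$$
$$
M_k(C_{<k})=\begin{cases}\text{the greatest fixed point of }\psi_k(\cdot\,;C_{<k}),&k\text{ an even index},\\ \text{the least fixed point of }\psi_k(\cdot\,;C_{<k}),&k\text{ an odd index},\end{cases}
$$
$$
E_k(C_{<k})=E_{k+1}\big(C_{<k},M_k(C_{<k})\big).
$$
Extremal fixed points depend monotonically on parameters, so all these maps are well defined and monotone. The map $E_{k+1}$ keeps its $k$ arguments and fills each later entry $l$ with $M_l$ of the preceding entries. Let $C^*=E_1$. We show that $\operatorname{Pre}(C^*)$ is the set of winning positions.

**Step 3: the controller wins from $\operatorname{Pre}(C^*)$.** The controller stores a vector $C$, initially $C^*$. It maintains the invariant
$$
(q,x)\in\operatorname{Pre}(C),\qquad C_l\subset M_l(C_{<l})\ \text{ for all }l. \tag{5}
$$
It applies an input $u$ satisfying (4). Write the next position as $(q',j\eta+\sigma r)$, where $j=j(x,u)$ and $r\ge0$, taking $\sigma=+$ if $r=0$. We say that the play *visits* the index $k=(q',j,\sigma)$ with value $r$. Since $r\le\ell_\sigma(x,u)$, we have $r\in C_k\subset M_k(C_{<k})$.

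If the index $k$ is even, let $D=M_k(C_{<k})$. If it is odd, let $D=\tau(r)$, where $\tau$ is formed from $\psi_k(\cdot\,;C_{<k})$. In both cases, $r\in\psi_k(D;C_{<k})$ and $D\subset M_k(C_{<k})$. The controller replaces $C$ by $C'=E_{k+1}(C_{<k},D)$. Then $r\in\Phi_k(C')$, so the new position lies in $\operatorname{Pre}(C')$, and (5) is preserved.

Let $k$ be the least index visited infinitely often. From some time on, $C_{<k}$ is constant and $C_k$ changes only at visits to $k$. If this index were odd, the values at successive visits would satisfy $r_{i+1}\in\tau(r_i)$ for one fixed map $\tau$. Lemma 1 excludes this. So the least priority seen infinitely often is even.

**Step 4: the adversary wins from every other position.** The complements of cuts are the cuts of $[0,T]$ in the reversed order. Apply Lemma 1 in that order to the map $N\mapsto[0,T]\setminus\psi([0,T]\setminus N)$, and take complements. For each $r$ outside the greatest fixed point of $\psi$, this gives a cut $\tau'(r)\supset[0,r]$ with $r\notin\psi(\tau'(r))$. Moreover, there is no infinite sequence of such points with $r_{i+1}\notin\tau'(r_i)$ for all $i$.

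The adversary starts with $C=C^*$ and maintains
$$
(q,x)\notin\operatorname{Pre}(C),\qquad C_l\supset M_l(C_{<l})\ \text{ for all }l.
$$
For any input $u$, condition (4) fails for some $\sigma$. Let $k=(q',j,\sigma)$ be the corresponding index and let $r=\ell_\sigma(x,u)\notin C_k$.

If the index $k$ is odd, let $D=M_k(C_{<k})$. If it is even, let $D=\tau'(r)$, formed from $\psi_k(\cdot\,;C_{<k})$. Then $D\supset M_k(C_{<k})$, and $r\notin\Phi_k(C')$ for $C'=E_{k+1}(C_{<k},D)$. Hence $(q',j\eta+\sigma s)\notin\operatorname{Pre}(C')$ for some $s\in[0,r]$. The point $j\eta+\sigma s$ is a legal successor. The adversary chooses it and replaces $C$ by $C'$.

Let $k$ be the least index used infinitely often. If it were even, then eventually the successive values would satisfy $r_{i+1}\notin\tau'(r_i)$ for one fixed map $\tau'$, which is impossible. So the adversary wins.

**Step 5: computability.** Encode a cut by its endpoint and one bit. Membership and inclusion are then semilinear, and $\operatorname{Pre}$ and the $\Phi_k$ are first-order definable. Being the least or greatest fixed point of a definable map on cuts is also a first-order property. By downward induction, all $\psi_k$, $M_k$, and $E_k$ are definable, and so are the maps $\tau$, uniformly in $C_{<k}$. By (F1), they are computable semialgebraic maps, and the input in (4) can be chosen semialgebraically. The controller of Step 3 stores only $q$, $j$, and $C$. ∎

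*Proof of Theorem 1.* Let $X\subset[-R_0,R_0]$ with $R_0$ rational. Truncate the values of $f$ to $[-R_0-2\delta,R_0+2\delta]$. Whenever this changes a value, all successors lie outside $X$ both before and after the change. Realizability is therefore unaffected.

Take a deterministic parity automaton for $\varphi$, and let $\lambda(q,x)$ be its transition on the letter $L(x)$. With $f^\pm=f\pm\delta$, $\eta=2\delta$, and $R=R_0+3\delta$, we obtain an interval game. Proposition 1 gives (2) and the first two claims of (1).

Under the restrictions in (1), the numbers $K$ and $m$ are bounded. The sentence expressing realizability then has a bounded number of variables and uses the input formulas a bounded number of times. By (F1), it can be decided in polynomial time.

For (3), we may assume $\delta^*>0$. Choose rationals $0<\delta'<\delta^*<\delta''$. Truncate $f$ using $\delta''$, and take $\eta=2\delta'$ and $R=R_0+3\delta''$. All formulas in Step 5 can now be written with $\delta\in[\delta',\delta'']$ as a free variable. The set of such $\delta$ for which $(\varphi,L)$ is realizable is therefore semialgebraic, and its supremum $\delta^*$ is algebraic. For semilinear data all these formulas are linear, so the supremum is rational. ∎

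### 3.2 Necessity of the gap in the plane

A square disturbance has corners. By forcing the adversary to use a corner, we can pass a real number through the disturbance without loss.

**Theorem 2.** *Let $\delta>0$ be rational, and consider realizability from a given rational initial point.*

*(a) There is a planar semialgebraic system without inputs, with $f$ globally Lipschitz, for which realizability of $\Box\,\mathbf{safe}$ is $\Pi^0_1$-complete.*

*(b) There is a planar semilinear system, with $f$ continuous and piecewise affine and $U=\{0,1\}\times[0,D]$, for which realizability of $\Box\,\mathbf{ok}$ is $\Pi^0_1$-complete, and realizability of*
$$
\Box\,\mathbf{ok}\ \wedge\ \Box\Diamond\,\mathbf{acc}\ \wedge\ \Diamond\Box\,\mathbf{calm} \tag{6}
$$
*is both $\Sigma^1_1$-hard and $\Pi^1_1$-hard.*

*All hardness statements hold across a label gap, and in every dimension $n\ge2$.*

For part (a), we need a Lipschitz version of the simulation in [13]. A *scalar program* has finitely many modes and one register $z\in[0,3/2]$. One mode is halting. Every other mode has one or two *commands*. A command consists of a closed interval called its *guard*, a map $g$ from the guard into $[0,3/2]$, and a next mode. A step executes the command whose guard contains $z$.

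**Lemma 2.** *There is a scalar program with the following properties.*

- *Its maps are semialgebraic, Lipschitz, and nondecreasing.*
- *Two guards of the same mode are at distance at least $1/4$.*
- *There is a computable sequence of rational initial configurations whose runs never block before halting, and the set of indices of the non-halting runs is $\Pi^0_1$-complete.*

*Proof.* Take the deterministic machine of (F3). Encode the counters $(c_1,c_2)$ by $z=2^{-d}$, where $d=2^{c_1}3^{c_2}$. Each instruction multiplies $d$ by some $r\in\{1,2,3,\frac12,\frac13\}$, and the next instruction is determined by $d\bmod 6$.

For each non-halting instruction $s$, use modes $s$ and $(s,i)$ with $i\in\mathbb Z/6\mathbb Z$. The commands are as follows.

| Mode | Guard | Map | Next mode |
|---|---|---|---|
| $s$ | $[0,1/2]$ | $z+z^{1+r}$ | $(s,0)$ |
| $(s,i)$ | $[0,3/4]$ | $2z$ | $(s,i+1)$ |
| $(s,i)$ | $[1,3/2]$ | $z-1$ | the successor of $s$ when $d\equiv i \pmod 6$ |

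The first command produces $2^{-d}(1+2^{-rd})$, where $rd$ is a positive integer. After fewer than $d$ doublings, the register is at most $3/4$. After exactly $d$ doublings, it equals $1+2^{-rd}\in(1,3/2]$. The last command therefore yields $2^{-rd}$ and the correct next instruction. Each map is Lipschitz on its guard because $r>0$. ∎

In the plane, we use the coordinates $p=(x_1-x_2)/2$ and $v=(x_1+x_2)/2$. Then $|x|=|p|+|v|$, and the disturbance bound becomes
$$
|w_p|+|w_v|\le\delta. \tag{7}
$$
In both constructions, $X$ is a box that contains the unit neighbourhood of every state reachable from the initial points used.

*Proof of Theorem 2(a).* Number the modes of Lemma 2 by $\mu=0,1,\dots$, and represent $(\mu,z)$ by the point $4\mu+z$. Let $H$ be the interval of length $3/2$ that represents the halting mode. Define $F$ by the commands on the translated guards, and as the identity on $H$. Extend it by linear interpolation between these intervals and by constants outside them. This gives a semialgebraic map $F:\mathbb R\to[0,D]$ with a Lipschitz constant $\Lambda$, where $D$ and $\Lambda$ are rational. A non-halting run stays at distance at least $5/2$ from $H$.

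Define
$$
f(p,v)=\big(F(p),\ -\min\{\Lambda|v|,D\}-\delta\big).
$$
Let $\mathbf{safe}$ hold at the points whose distance from $H\times\{0\}$ is at least $1$. Start at $(p^*_0,0)$, where $p^*_0$ represents an initial configuration, and put $p^*_{t+1}=F(p^*_t)$.

The constant disturbance $(w_p,w_v)=(0,\delta)$ produces the solution $(p^*_t,0)$. If the program halts, this solution violates the specification.

Conversely, we claim that every solution satisfies
$$
|p_t-p^*_t|\le -v_t. \tag{8}
$$
This holds for $t=0$. Suppose it holds at time $t$, and put $\rho=\min\{\Lambda|v_t|,D\}$. Then $|F(p_t)-F(p^*_t)|\le\rho$. By (7),
$$
|p_{t+1}-p^*_{t+1}|\le\rho+|w_p|\le\rho+\delta-w_v=-v_{t+1},
$$
which proves the claim.

For every $h\in H$, inequality (8) gives $|p_t-h|+|v_t|\ge|p^*_t-h|$. If the program does not halt, every solution therefore stays at distance at least $5/2$ from $H\times\{0\}$. It satisfies the specification with the labelling $L_1$. This proves hardness.

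For membership in $\Pi^0_1$, consider any continuous semialgebraic system with a compact safe set $S\subset X$. Put $W_0=S$ and
$$
W_{i+1}=\{x\in S:\ f(x,u)+\delta\mathbb B\subset W_i\text{ for some }u\in U\}.
$$
These sets are compact, decreasing, and computable by (F1). They all contain the winning set. At a point of their intersection, the sets of suitable inputs are nested, non-empty, and compact, so one input is suitable for all $i$. The intersection is therefore the winning set, and its complement is recursively enumerable on rational points. ∎

**Remark 1.** The map $F$ alone shows that scalar safety is undecidable for $\delta=0$. The hypothesis $\delta>0$ in Theorem 1 therefore cannot be dropped.

For part (b), we use two opposite corners of the disturbance set, so that the adversary can also transmit one bit.

*Proof of Theorem 2(b).* **Step 1: a counter game.** Form the disjoint union of three machines from (F3), and label their instructions as follows.

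1. The first is the deterministic machine. Its halting instruction has no labels, and all other instructions have all three.
2. The second is the nondeterministic machine, with choices made by the controller. Every instruction carries $\mathbf{ok}$ and $\mathbf{calm}$, and only the distinguished one carries $\mathbf{acc}$.
3. The third is the nondeterministic machine, with choices made by the adversary. Every instruction carries $\mathbf{ok}$ and $\mathbf{acc}$, and all but the distinguished one carry $\mathbf{calm}$.

Halting instructions loop forever, and each machine begins with a step that does nothing. Winning $\Box\,\mathbf{ok}$ in the first machine is $\Pi^0_1$-hard. Winning (6) is $\Sigma^1_1$-hard in the second machine and $\Pi^1_1$-hard in the third.

**Step 2: a piecewise affine game on the line.** In each round, the adversary chooses $b\in\{+,-\}$, the controller then chooses $a\in\{0,1\}$, and the position $p$ moves to $F_{ab}(p)$.

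Put $\Delta=2\delta+6$. Mode $\mu$ occupies the interval $I_\mu=[\mu\Delta,\mu\Delta+2]$, and the position $\mu\Delta+z$ stores the register value $z$. Counters are now encoded by $z=m_1^{-c_1}m_2^{-c_2}$, where $m_1=2$ and $m_2=3$.

The last two modes are *win*, with left endpoint $G$ and all labels, and *lose*, with left endpoint $G+\Delta$ and no labels. For all $a$ and $b$, set
$$
F_{ab}(G+y)=G+\min\{2y,\Delta\},\qquad 0\le y\le\Delta .
$$
To *test $y$* means to move to $G+y$. If $y=0$, the play then stays in *win*. If $y>0$, it reaches *lose*.

Each instruction has a mode with the same labels. An increment of $c_i$ divides $z$ by $m_i$, and a decrement replaces $z$ by $\min\{m_iz,2\}$. A choice is resolved by the bit of the player who owns it.

A zero test of $c_i$ takes two rounds, using auxiliary modes with the labels of the instruction. First the controller claims that $c_i=0$ or that $c_i>0$. Then the adversary either accepts, and the corresponding branch is taken, or challenges. A challenge of $c_i=0$ leads to a mode $Z_i$ with register $z$. A challenge of $c_i>0$ leads to a mode $N_i$ with register $\min\{m_iz,2\}$. These modes carry all labels. With $\bar m=m_{3-i}$, their moves are as follows.

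- In $Z_i$, the adversary either replaces $z$ by $\min\{\bar mz,1\}$ and stays, or tests $(\min\{z-1/\bar m,\,1-z\})^+$.
- In $N_i$, the adversary may test $(z-1)^+$. If it does not, the controller either replaces $z$ by $\min\{m_iz,2\}$ and stays, or moves to $Z_i$ with register $z$.

From $Z_i$ with $0<z\le1$, the adversary can reach *lose* exactly when some $\bar m^jz$ with $j\ge0$ lies in $(1/\bar m,1)$. This happens exactly when $z$ is not a power of $1/\bar m$. So a challenge of $c_i=0$ succeeds if and only if the claim is false.

Now consider a challenge of $c_i>0$. If the claim is true, the controller multiplies by $m_i$ a total of $c_i$ times. The register never exceeds $1$, and the controller enters $Z_i$ with a power of $1/\bar m$.

If the claim is false, the register in $N_i$ has the form $m_i^j\bar m^{-c}$ with $j\ge1$ for as long as it is at most $1$. Such a number is not a power of $1/\bar m$, so moving to $Z_i$ loses. Continuing to multiply eventually gives $z>1$, and the adversary then tests a positive number. So this challenge also succeeds if and only if the claim is false.

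All these moves are continuous and piecewise affine on their intervals. Extend them by interpolation to continuous piecewise affine maps $F_{ab}:\mathbb R\to[0,D]$.

If the controller wins the counter game, it follows its strategy and makes true claims. The play then stays in $\bigcup_\mu I_\mu$ and satisfies the specification. Otherwise the adversary plays to defeat the specification in the counter game and challenges the first false claim. The play then either reaches *lose*, or stays in $\bigcup_\mu I_\mu$ and violates the specification. Here we use that both specifications are insensitive to finite repetition of letters.

**Step 3: the planar system.** Choose a rational $\Lambda\ge D/\delta$ that is a Lipschitz constant for all four maps $F_{ab}$. For an input $(a,c)\in\{0,1\}\times[0,D]$, define
$$
f\big((p,v),(a,c)\big)=\Big(\operatorname{med}\big(F_{ab}(p)-\Lambda d,\ c,\ F_{ab}(p)+\Lambda d\big),\ 0\Big),
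$$
where $d=(\delta-|v|)^+$ and $b$ is the sign of $v$. At $v=0$, we have $\Lambda d\ge D$, so the median equals $c$ for either choice of $b$. Hence $f$ is continuous and piecewise affine.

A proposition holds at $(p,v)$ if $p$ is within $\delta+1$ of an interval $I_\mu$ that carries it. The initial state is $(p_0,\delta)$, where $p_0$ encodes the initial configuration. The first bit $b$ is thus fixed, but the first step does not depend on it.

Suppose that the adversary wins the game of Step 2. It uses only the disturbances $(0,\pm\delta)$, with the sign given by its strategy. Then $d=0$ at every step, and the input $c$ has no effect. The coordinate $p$ follows a play of that game. On each $I_\mu$, the labels are exactly those of $\mu$. The specification therefore fails for $L$.

Suppose that the controller wins the game of Step 2. It keeps the state in $(p^*,0)+\delta\mathbb B$, where $p^*$ is the current position of a winning play. On observing $(p,v)$, it takes $b$ to be the sign of $v$, with $b=+$ if $v=0$, and chooses $a$ by its strategy. By (7), $|p-p^*|\le d$, and so
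$$
|F_{ab}(p)-F_{ab}(p^*)|\le\Lambda d .
$$
The input $c=F_{ab}(p^*)$ therefore gives $f=(F_{ab}(p^*),0)$, which maintains the invariant. Since $|p-p^*|\le\delta$, all labels of the current mode hold even under $L_1$. The specification is thus realized for $L_1$.

This proves the hardness claims. Membership in $\Pi^0_1$ for $\Box\,\mathbf{ok}$ was shown in part (a). For $n>2$, in either part, add coordinates in which $f$ is zero and on which only $\mathbf{in}$ depends. ∎

**Remark 2.** A $\Pi^0_1$-hard set is not recursively enumerable. Hence no family of finite, mechanically checkable certificates covers all realizable instances of Theorem 2(a). This applies both to effectively presented finite abstractions and to semialgebraic invariant sets.

### 3.3 A threshold for measurement errors

Suppose now that the controller sees only measurements $y(t)$ with $|y(t)-x(t)|\le\nu$. Strategies map measurement histories to inputs. Liu gives a sufficient condition for tolerating such errors [14, Proposition 4], and sound abstractions for output feedback are developed in [16]. We ask when the exact problem is decidable on the line.

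**Theorem 3.** *Let $n=1$, and let $\delta,\nu\ge0$ be rational.*

*(a) If $\nu<\delta$, then realizability of $\Box\,\mathbf{safe}$ under measurement errors is decidable for semialgebraic systems with continuous $f$ and a compact rational interval $X_0$.*

*(b) If $\nu>\delta$, then there is a semialgebraic system with two input values and globally Lipschitz $f$ for which realizability of $\Box\,\mathbf{in}$ from a given compact rational interval is $\Pi^0_1$-hard across a label gap.*

*Proof.* (a) Truncate $f$ as in the proof of Theorem 1. Let $S\subset X$ be the safe set, and write $V_y=[y-\nu,y+\nu]$. For a non-empty compact interval $B$, the set $P(B,u)=f(B,u)+\delta\mathbb B$ is a compact interval of length at least $2\delta$. Hence
$$
Y(B,u)=\{y:\ V_y\subset P(B,u)\}
$$
is a compact interval of length at least $2(\delta-\nu)>0$. Its endpoints depend semialgebraically on $u$ and the endpoints of $B$.

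Consider the game in which the successors of $y$ under $u$ are the points of $Y(V_y,u)$, and the controller must always keep $V_y\subset S$. This is an interval game, so its winning set $W$ is computable by Proposition 1. We claim that the specification is realizable if and only if

$(\ast)$ $X_0\subset S$, and for every $y$ with $X_0\cap V_y\ne\emptyset$ there is $u\in U$ with $Y(X_0\cap V_y,u)\subset W$.

This condition is decidable by (F1).

Suppose that $(\ast)$ holds. The controller maintains an interval $B$ containing the state. It starts with $B=X_0\cap V_{y(0)}$ and the input supplied by $(\ast)$. After applying $u$ and measuring $y$, it takes the point $\hat y\in Y(B,u)$ nearest to $y$. Since $P(B,u)\cap V_y\subset V_{\hat y}$, it may replace $B$ by $V_{\hat y}$. The points $\hat y$ form a play of the interval game that starts in $W$. Following a winning strategy keeps every $V_{\hat y}$, and hence the state, in $S$.

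Conversely, take a strategy that realizes the specification. Clearly $X_0\subset S$. Fix $y_0$ with $B_0=X_0\cap V_{y_0}\ne\emptyset$. Supply the strategy with $y_0$ and then with any measurements $y_{t+1}\in Y(B_t,u_t)$, where $u_t$ is its reply and $B_{t+1}=V_{y_{t+1}}$. By induction, every point of $B_t$ is the state at time $t$ of a controlled solution consistent with $y_0,\dots,y_t$. Thus $B_t\subset S$ for all $t$. The strategy therefore wins the interval game from every point of $Y(B_0,u_0)$, which proves $(\ast)$.

(b) We store the register of Lemma 2 in the location of the set of possible states. Put $\theta=\nu-\delta>0$ and $A_\mu=4\nu\mu$. Represent the configuration $(\mu,z)$ by the interval
$$
B(\mu,z)=[A_\mu+\theta z,\ A_\mu+2\nu+\theta z].
$$
For $z\in[0,3/2]$, these intervals lie in the pairwise disjoint intervals $J_\mu=[A_\mu,A_\mu+2\nu+3\theta/2]$. Let $X$ be a compact rational interval containing the unit neighbourhood of every $J_\mu$. Choose a rational $\Gamma>4\operatorname{diam}X$.

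The two inputs select the two commands of a mode. If the mode has only one command, both select it. Suppose that $u$ selects, in mode $\mu$, the command with guard $[\alpha,\beta]$, map $g$, and next mode $\mu'$. Put $\hat g(z)=g(\operatorname{med}(\alpha,z,\beta))$. For $z\in[0,3/2]$, define
$$
\begin{aligned}
f(A_\mu+\theta z,u)&=A_{\mu'}+\delta+\theta\hat g(z)-\Gamma(\alpha-z)^+,\\
f(A_\mu+2\nu+\theta z,u)&=A_{\mu'}+2\nu-\delta+\theta\hat g(z)+\Gamma(z-\beta)^+.
\end{aligned}
$$
On the interval $J_\mu$ of the halting mode, let $f$ be a constant outside $X$. Complete $f(\cdot,u)$ by linear interpolation, and by constants at both ends.

The resulting map is semialgebraic and Lipschitz. It is nondecreasing on each $J_\mu$. Indeed, both displayed expressions are nondecreasing in $z$, the first is at most $A_{\mu'}+\delta+3\theta/2$, and the second is at least $A_{\mu'}+\delta+2\theta$.

If $z$ lies in the selected guard, it follows that
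$$
f(B(\mu,z),u)+\delta\mathbb B=B(\mu',g(z)). \tag{9}
$$
If $z$ lies in the other guard, it misses $[\alpha,\beta]$ by at least $1/4$. One endpoint of $B(\mu,z)$ is then mapped outside $X$.

Let $X_0$ represent an initial configuration. If the program does not halt, the controller ignores the measurements and selects the correct commands. By (9), all solutions stay in $\bigcup_\mu J_\mu$, so the specification is realized for $L_1$.

If the program halts, consider any strategy. At each step, supply the midpoint of the current interval $B(\mu,z)$ as the measurement. This interval has length $2\nu$, so all its points are consistent with the measurement. By (9), all of them remain possible states for as long as the strategy selects correct commands. At the first incorrect command, or on reaching the halting mode, some controlled solution leaves $X$. ∎

## 4. An example

The following example shows why Theorem 1 is not proved by constructing a finite abstraction. Consider
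$$
x(t+1)=x(t)^3+u(t)+w(t),\qquad X=[-1,1],\quad U=[-\tfrac14,\tfrac14],
$$
with the specification $\Box\,\mathbf{in}$ and $X_0=\{0\}$.

The controller can force the next state into $[-s,s]$ exactly when $s\ge\delta$ and $|x|^3\le s-\delta+\frac14$. The winning set is therefore $[-s,s]$, where $s$ is the largest number in $[\delta,1]$ such that
$$
s-s^3\ge\delta-\tfrac14 .
$$
If there is no such number, the winning set is empty.

Put $s_0=4^{-1/3}$. Then $s_0-s_0^3=s_0-\frac14$, and $s-s^3$ is strictly decreasing on $[s_0,1]$. A suitable $s$ thus exists exactly when $\delta\le s_0$. The robustness margin is $\delta^*=4^{-1/3}$, which is algebraic but irrational.

For $\frac14<\delta\le\delta^*$, the usual backward iteration $s\mapsto(s-\delta+\frac14)^{1/3}$ from $s=1$ converges without terminating. Theorem 1 avoids this iteration by defining its limit.

At $\delta=\delta^*$, the winning set is $[-\delta^*,\delta^*]$, and each of its points can occur after one step. The only winning input at $x$ is $u=-x^3$. A controller implemented from a finite abstraction in the sense of [14] must give two distinct such points the same input, and so it fails. The semialgebraic controller $u=-x^3$ succeeds.

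## 5. Conclusions and Discussions

For semialgebraic systems on compact domains with a positive disturbance and exact measurements, the gap in robust control synthesis can be closed precisely in dimension one. On the line, every successor interval contains a grid point, so finitely many cuts describe the game. In the plane, a corner of the disturbance set carries a real register from one step to the next. A scalar system with measurement errors larger than its disturbance can carry the same register in the location of its set of possible states.

The principle that robustness leads to decidability, which underlies [2, 5, 14], thus depends in dimension two and higher on having slack in the disturbance bound. A positive disturbance does not suffice, even together with slack in the labels.

Three cases are not settled here. Theorem 3 omits the boundary $\nu=\delta>0$. Its positive part covers safety but not general LTL. Finally, the planar system without inputs is semialgebraic, whereas the piecewise affine one has inputs, so we do not settle the planar problem for piecewise affine systems without inputs.
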